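# Martingale Prices Are Order-Optimal for Coordinating Base-Stock Inventories

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer can share storage among $N$ products by announcing a path of capacity prices that each product treats as certain. We study two questions about this design: (1) how far does it fall short of the best joint policy, and (2) does it matter whether the announcements form a martingale? We answer both for discounted lost-sales systems with zero lead time, demand densities bounded above and below, and a linear overflow penalty. Let $\sigma$ measure aggregate uncertainty per product, so that $\sigma=N^{-1/2}$ for independent products and a known capacity curve.

First, there exist coordinators that announce the conditional means of the prices they themselves bring about. Every such coordinator loses $O(\sigma^2)$ per product when capacity applies to end-of-period stock. It loses $O(\sigma^4)$ when capacity applies to stock after delivery and overflow is cheaper than a lost sale. No nondegeneracy condition is placed on the capacity curve. Second, any other coordinator loses at most this much plus a constant times its excess squared forecast error. Third, no price coordinator improves these orders in the worst case, whereas model predictive control and forecasts of hindsight prices can lose $\Omega(\sigma)$ and $\Omega(\sigma^2)$ in the two settings. Finally, for a continuum of products with logit choice noise and a fixed horizon, we extend the $O(\sigma^2)$ bound to general finite-state dynamics, including lead times. The $O(\sigma^4)$ bound extends when all loads can respond immediately.

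## 1 Introduction

When many products share a warehouse, the joint replenishment problem is too large for dynamic programming. A common remedy is to charge for space and let each product plan alone. Eisenach et al. (2024) build such a system from two learned parts. A buying policy is trained against deterministic price paths. A *neural coordinator* then announces today's price together with point forecasts of later prices. They observe that its announcements look like martingales, while those of model predictive control (MPC) do not.

Their theorem concerns the accuracy of a backtest and leaves open whether the system is close to optimal. There are reasons for doubt. A product that treats forecasts as certain ignores both the option value of price changes and the correlation between prices and its own demand. The forecasts also influence the prices they predict, so self-confirming volatility is conceivable.

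We settle the question for discounted lost-sales products with zero lead time, regular demand densities and a linear overflow penalty (Assumptions 1 and 2). The benchmark is the exact optimum of the $N$-product problem.

First, we show that the martingale property alone guarantees the losses in the first row of Table 1. The coordinator may be discontinuous or randomized, and the constants do not depend on $N$, the horizon or the capacity curve. For independent products and known capacity, the loss *summed over all products* is $O(1)$ in the first column and $O(1/N)$ in the second.

| Loss per product | Capacity on end-of-period stock | Capacity on stock after delivery |
|---|---|---|
| Every martingale coordinator | $O(\sigma^2)$ | $O(\sigma^4)$ |
| Best price coordinator, worst case | $\Omega(\sigma^2)$ | $\Omega(\sigma^4)$ |
| MPC with the true model, worst case | $\Omega(\sigma)$ | $\Omega(\sigma^2)$ |
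| Exact forecast of hindsight prices, worst case | $\Omega(\sigma)$ | $\Omega(\sigma^2)$ |

*Table 1: Theorems 1 and 2. The second column assumes that overflow is cheaper than a lost sale.*

Second, we bound the additional loss of an arbitrary coordinator by a constant times its excess square loss as a forecaster. The usual objective of supervised learning therefore controls the optimality gap.

Third, we prove the lower bounds in Table 1. The last row shows that the choice of label matters. Predicting the output of a cost search on the realized future can be far worse than predicting one's own realized prices.

Finally, we extend the upper bounds for martingale coordinators to general finite-state products, in a continuum model with logit noise and a fixed horizon.

The proof rests on an accounting identity. Under martingale prices, products gain on average from every revision of the forecast. Weak duality limits the total gain, and so it limits the volatility of every martingale coordinator. What the products ignore is proportional to this volatility plus a covariance term, and the loss is the square of what they ignore.

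## 2 Background and Related Work

### Coordination Mechanisms

Eisenach et al. (2024) propose two ways to train a coordinator. One imitates a dual cost search, and the other penalizes the squared difference between early announcements and the final price. Our hindsight forecaster and martingale coordinator are idealizations of these two. Wang et al. (2026a,b) develop the architecture empirically. Averaging hindsight dual prices goes back to Talluri and van Ryzin (1999).

### Weakly Coupled Control

Lagrangian relaxation (Adelman and Mersereau, 2008) gives policies with total loss $O(\sqrt N)$ (Brown and Zhang, 2022). For finite-state restless bandits, nondegeneracy improves this to $O(1)$ or better (Zhang and Frazier, 2021; Gast et al., 2024). Yan et al. (2025) obtain $\tilde O(1)$ in degenerate cases by solving a central Gaussian stochastic program. Those models are polyhedral and ours is not, so neither family of results contains the other. Our guarantee covers every coordinator with a given forecasting property, and products receive only point forecasts. For general correlations, Cetin et al. (2025) and Zhang and Jaillet (2025) give simulation methods whose cost is exponential in the inverse accuracy.

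### Certainty Equivalence and Rational Expectations

Point forecasts suffice in unconstrained quadratic problems (Simon, 1956). In smooth unconstrained problems they lose $O(\sigma^4)$ (Fleming, 1971; Messerer et al., 2024), and these are the closest antecedents of our fourth-order bound. Theorem 2 shows that MPC loses this rate when a constraint binds only in some scenarios. Theorem 1 shows that martingale prices recover it.

Self-confirming forecasts originate with Muth (1961) and reappear in performative prediction (Perdomo et al., 2020). Lucas and Prescott (1971) prove optimality when agents optimize against the whole law of prices. Our products know only conditional means.

We also use two familiar ideas. Replanning improves on an open-loop plan (Bertsekas, 2005), and curvature turns value errors into squared policy losses (see Duan and Wainwright, 2024). To our knowledge, the volatility bound and the resulting optimality theorem are new.

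### Mathematical notation

Periods are $t=1,\dots,T$ and $\gamma\in(0,1)$ is the discount factor. For vectors indexed by periods, write $\langle a,a'\rangle_t=\sum_{s\ge t}\gamma^{s-t}a_sa'_s$ and $|a|_t^2=\langle a,a\rangle_t$. Outside Section 6, $c$ and $C$ are positive constants that depend only on $\gamma$ and the bound $B$ below. Young's convolution inequality with kernel $\gamma^{j/2}$ gives, for $a_s\ge0$,

$$
\sum_s\gamma^s\Big(\sum_{k\ge s}\gamma^{k-s}a_k\Big)^2+\sum_s\gamma^s\Big(\sum_{k\le s}a_k\Big)^2\le C\sum_s\gamma^sa_s^2. \tag{1}
$$

## 3 IDP Construction and Martingale Coordinators

### 3.1 Capacity Constrained IDP

We use an interactive decision process (IDP) with exogenous inputs, in which observed features modulate demand as in Song and Zipkin (1993).

**External Processes.** A world state $\omega_t$ takes values in a finite set of any size. It includes the capacity $K_t\in[0,BN]$, any news about later capacity, and a feature $z_t^i$ for each product $i$. Demands are $D_t^i\in[0,1]$.

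The information $\mathcal F_t$ at the start of period $t$ consists of $\omega_{\le t}$, $D_{<t}$ and one independent random seed for each period so far. A subscript $t$ on $\mathbb E$, $\mathbb P$, $\mathrm{Var}$ or $\mathrm{Cov}$ denotes conditioning on $\mathcal F_t$. Given $\mathcal F_t$, the law of $(D_t,\omega_{t+1})$ depends only on $\omega_t$, and the law of $\xi_t^i=(D_t^i,z_{t+1}^i)$ depends only on $z_t^i$. These laws may vary with $i$ and $t$.

**Inventory Evolution.** Stock starts at $x_1^i=0$. A policy chooses $\mathcal F_t$-measurable levels $y_t^i\in[x_t^i,1]$. Orders arrive at once, unmet demand is lost, and $x_{t+1}^i=(y_t^i-D_t^i)^+$.

**Constraints.** The load is $X_t=\sum_iw^i\phi(y_t^i,D_t^i)$. Under the *closing rule*, $\phi(y,d)=(y-d)^+$, as in Eisenach et al. (2024). Under the *opening rule*, $\phi(y,d)=y$. Each unit of load above capacity costs $\Lambda$.

**Reward Function.** Product $i$ has expected reward

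$$r_t^i(y)=\mathbb E_t\big[b_t^i\min(y,D_t^i)-h_t^i(y-D_t^i)^+\big],$$

where $b_t^i$ and $h_t^i$ are functions of $z_t^i$. Purchase costs are absorbed into $b$ and $h$ in the usual way (Veinott, 1965).

**Optimization Problem.** Let $J^*$ be the supremum over all policies of

$$J(\pi)=\mathbb E\sum_t\gamma^{t-1}\Big[\sum_ir_t^i(y_t^i)-\Lambda(X_t-K_t)^+\Big].$$

### 3.2 Coordination Mechanisms

A product facing a deterministic price path $\ell$ with entries in $[0,\Lambda]$ solves

$$
\begin{aligned}
Q_t(y,\ell)&=r_t(y)+\mathbb E_t\big[-\ell_tw\phi(y,D_t)+\gamma V_{t+1}((y-D_t)^+,\ell)\big],\\
V_t(x,\ell)&=\max_{y\in[x,1]}Q_t(y,\ell),\qquad V_{T+1}=0.
\end{aligned}\tag{2}
$$

We suppress the feature, and often the index $i$. By Lemma 1 below, the solution orders up to a base-stock level $S_t(\ell)$.

A *coordinator* announces an $\mathcal F_t$-measurable path $\ell^t=(\ell_s^t)_{s\ge t}$ with entries in $[0,\Lambda]$. Products then choose $y_t^i=\max(x_t^i,S_t^i(\ell^t))$. The coordinator's *loss* is $J^*$ minus the value of this policy.

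The *realized price* $\lambda_t$ is the marginal cost of space. It equals $\Lambda$ if $X_t>K_t$ and $0$ if $X_t<K_t$. At equality it takes an $\mathcal F_t$-measurable value in $[0,\Lambda]$ chosen by the coordinator. The *excess risk* is

$$\mathcal E=\mathbb E\sum_t\sum_{s\ge t}\gamma^{s-1}\big(\ell_s^t-\mathbb E_t\lambda_s\big)^2.$$

This is the discounted square loss of the announcements as predictions of $\lambda$, minus that of the best predictor of the same labels.

**Definition.** A *martingale coordinator* is one with $\mathcal E=0$.

Under the closing rule, ignoring ties, such a coordinator announces $\Lambda$ times the true probability of overflow. Under the opening rule, its current price clears the market and its forecasts are conditional means of its later prices.

## 4 Optimality Results

**Assumption 1 (Regular products).** We have $b_t^i,h_t^i,w^i\in[1/B,B]$ and $\Lambda\le B$. Given $(z_t^i,z_{t+1}^i)$, the demand $D_t^i$ has a density on $[0,1]$ with values in $[1/B,B]$. Under the opening rule we also require $w^i\Lambda\le b_t^i-1/B$.

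**Assumption 2 (Aggregate uncertainty).** There is $\sigma\in(0,1]$ such that, for all $t<s$ and all bounded functions $g_i$,

$$\mathrm{Var}_t\Big(\sum_ig_i(\xi_t^i)\Big)\le N\sigma^2\sum_i\mathrm{Var}_t\,g_i(\xi_t^i),\qquad \mathrm{Var}_t(\mathbb E_{t+1}K_s)\le N^2\sigma^2.$$

The first inequality is also required at $t=T$.

For independent products and a known capacity curve, $\sigma^2=1/N$. Arbitrary dependence within independent groups of size $n$ satisfies the first inequality with $\sigma^2=n/N$. Pairwise maximal correlation at most $\rho$ satisfies it with $\sigma^2=\min(1,\rho+1/N)$.

Put $\kappa=\sigma$ under the closing rule and $\kappa=\sigma^2$ under the opening rule.

**Theorem 1.** *Under Assumptions 1 and 2, every coordinator has loss at most*

$$CN(\kappa^2+\mathcal E).$$

*A martingale coordinator exists. Every martingale coordinator has loss at most $CN\kappa^2$ and satisfies $\mathbb E_t|\ell^{t+1}-\ell^t|_{t+1}^2\le C\kappa$ almost surely.*

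Existence is proved in Appendix B. The bounds need four lemmas. The first concerns a single product and is proved in Appendix A. Let $m_t=\partial_xV_t$, extended by zero to $x<0$.

**Lemma 1.** *Let $\ell,\ell'$ be price paths and $\Delta=\ell'-\ell$.*

*(a) The maximizer in (2) is $y^*=\max(x,S_t(\ell))$, where $S_t(\ell)\in[c_0,1-c_0]$ for a constant $c_0>0$, and $|S_t(\ell')-S_t(\ell)|\le C|\Delta|_t$. For $y\in[x,1]$, the gap $V_t(x,\ell)-Q_t(y,\ell)$ is at least $c(y-y^*)^2$. At $y=\max(x,S_t(\ell'))$ it is at most $C|\Delta|_t^2$.*

*(b) There is a vector $g_t(x,\ell)$ with entries in $[-B,B]$ such that*

$$|m_t(x,\ell')-m_t(x,\ell)-\langle g_t(x,\ell),\Delta\rangle_t|\le C|\Delta|_t^2+C|\Delta|_t\,\mathbf 1\{|x-S_t(\ell)|\le C|\Delta|_t\}.$$

*(c) There is a vector $u_t(x,\ell)$ with entries in $[0,B]$ such that*

$$V_t(x,\ell')-V_t(x,\ell)\ge-\langle u_t(x,\ell),\Delta\rangle_t+c\,\mathbf 1\{x=0\}|\Delta|_t^2.$$

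### 4.1 Accounting for Forecast Revisions

Fix any process $\lambda$ with values in $[0,\Lambda]$. We require $\lambda_t$ to be $\mathcal F_{t+1}$-measurable under the closing rule and $\mathcal F_t$-measurable under the opening rule. Define its forecasts, their revisions and their volatility by

$$\bar\ell^t=(\mathbb E_t\lambda_s)_{s\ge t},\qquad \Delta^t=(\bar\ell_s^{t+1}-\bar\ell_s^t)_{s>t},\qquad v_t=\mathbb E_t|\Delta^t|_{t+1}^2.$$

Then $\mathbb E_t\Delta^t=0$ and $|\Delta^t|_{t+1}\le C$. For any policy $\pi$, define

$$
\begin{aligned}
L_t(\pi,\lambda)&=\mathbb E_t\sum_{s\ge t}\gamma^{s-t}\Big[\sum_ir_s^i(y_s^i)-\lambda_s(X_s-K_s)\Big],\\
\Psi_t&=\sum_iV_t^i(x_t^i,\bar\ell^t)+\langle\bar\ell^t,\mathbb E_tK\rangle_t,\\
\mathrm{Gap}_t&=\sum_i\big[V_t^i(x_t^i,\bar\ell^t)-Q_t^i(y_t^i,\bar\ell^t)\big].
\end{aligned}
$$

For $\mathcal F_t$-measurable levels $y$, with load $X_t(y)$ and leftovers $x^i=(y^i-D_t^i)^+$, the *revision gain* is

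$$
\mathrm{Rev}_t(y)=-\mathrm{Cov}_t(\lambda_t,X_t(y))+\gamma\mathbb E_t\Big[\sum_i\big(V_{t+1}^i(x^i,\bar\ell^{t+1})-V_{t+1}^i(x^i,\bar\ell^t)\big)+\langle\Delta^t,\mathbb E_{t+1}K\rangle_{t+1}\Big].
$$

The process $\lambda$ stays fixed as $y$ or $\pi$ varies. The covariance vanishes under the opening rule.

**Lemma 2.** *For every policy,*

$$L_t(\pi,\lambda)=\Psi_t+\mathbb E_t\sum_{s\ge t}\gamma^{s-t}\big(\mathrm{Rev}_s(y_s)-\mathrm{Gap}_s\big), \tag{3}$$

$$\mathbb E_t\sum_{s\ge t}\gamma^{s-t}\big(\mathrm{Rev}_s(y_s)-\mathrm{Gap}_s\big)\le-\mathbb E_t\langle\lambda-\bar\ell^t,X-K\rangle_t. \tag{4}$$

*Proof.* We have $\mathbb E_t[\lambda_t(X_t-K_t)]=\bar\ell_t^t(\mathbb E_tX_t-K_t)+\mathrm{Cov}_t(\lambda_t,X_t)$. With (2), this gives

$$\mathbb E_t\Big[\sum_ir_t^i(y_t^i)-\lambda_t(X_t-K_t)+\gamma\Psi_{t+1}\Big]=\Psi_t-\mathrm{Gap}_t+\mathrm{Rev}_t(y_t).$$

Telescoping proves (3). If prices are frozen at $\bar\ell^t$, product $i$ can earn at most $V_t^i(x_t^i,\bar\ell^t)$, so $L_t(\pi,\bar\ell^t)\le\Psi_t$. Combining this with (3) proves (4). ∎

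Lemma 2 uses only the Bellman equation, so it applies to other product dynamics as well.

**Lemma 3.** *Let $y,y'\in[0,1]^N$ be $\mathcal F_t$-measurable.*

*(a) If every $y^i\le1-c_0$, then $\mathrm{Rev}_t(y)\ge N(cv_t-C\kappa)$.*

*(b) $|\mathrm{Rev}_t(y')-\mathrm{Rev}_t(y)|\le C\sqrt N(v_t+\kappa)\|y'-y\|_2$.*

*Proof.* Write $\Delta=\Delta^t$ and omit the subscript $t+1$ on norms and inner products. Let $\delta\in\mathbb R^N$ and let $g^i$ be vector-valued functions with entries bounded by $B$, all determined by $\mathcal F_t$. Since $\mathbb E_t\Delta=0$, Cauchy–Schwarz and Assumption 2 give

$$\Big|\mathbb E_t\Big\langle\sum_i\delta_ig^i(\xi_t^i),\Delta\Big\rangle\Big|\le C\sigma\sqrt{Nv_t}\,\|\delta\|_2. \tag{5}$$

(a) Apply Lemma 1(c) to each product. By (5), the linear terms contribute at least $-CN\sigma\sqrt{v_t}$. So does the capacity term, by Assumption 2. The covariance is at most $CN\kappa$ in absolute value.

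The quadratic terms contribute $c\,\mathbb E_t[n_0|\Delta|^2]$, where $n_0=\sum_i\mathbf 1\{D_t^i\ge y^i\}$. This count has conditional mean at least $cN$ and conditional standard deviation at most $N\sigma$. As $|\Delta|\le C$,

$$\mathbb E_t[n_0|\Delta|^2]\ge cNv_t-CN\sigma\sqrt{v_t}.$$

The claim follows from $\sigma\sqrt{v_t}\le\varepsilon v_t+\sigma^2/\varepsilon$ with a small constant $\varepsilon$, and from $\sigma^2\le\kappa$.

(b) Put $\delta=y'-y$. It suffices to bound the derivative in direction $\delta$ at each point of the segment, which we again call $y$.

Under the closing rule, the covariance has derivative $\mathrm{Cov}_t(\lambda_t,\sum_i\delta_iw^i\mathbf 1\{D_t^i<y^i\})$. Its absolute value is at most $C\sigma\sqrt N\|\delta\|_2$. The remaining derivative is

$$\gamma\mathbb E_t\sum_i\delta_i\big[m_{t+1}^i(y^i-D_t^i,\bar\ell^{t+1})-m_{t+1}^i(y^i-D_t^i,\bar\ell^t)\big].$$

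By Lemma 1(b) and (5), its absolute value is at most

$$C\sigma\sqrt{Nv_t}\,\|\delta\|_2+C\|\delta\|_1v_t+C\mathbb E_t\big[|\Delta|\,H(C|\Delta|)\big],$$

where

$$H(r)=\sum_i|\delta_i|\,\mathbf 1\{|y^i-D_t^i-S_{t+1}^i(\bar\ell^t)|\le r\}.$$

The revision $\Delta$ may depend on the demands in any way, so we bound $H$ uniformly. Each indicator has conditional mean at most $2Br$. Let $r_0$ be a constant upper bound on $C|\Delta|$, put $r_j=2^{-j}r_0$, and set $Z=\sup_{j\ge0}|H(r_j)-\mathbb E_tH(r_j)|$. Assumption 2 gives

$$\mathbb E_tZ^2\le\sum_j2Br_jN\sigma^2\|\delta\|_2^2\le CN\sigma^2\|\delta\|_2^2.$$

Rounding $r$ up to some $r_j$ gives $H(r)\le4Br\|\delta\|_1+Z$ for $0<r\le r_0$. By Cauchy–Schwarz, the third term is therefore at most a constant times the sum of the first two. Finally, $\|\delta\|_1\le\sqrt N\|\delta\|_2$ and $\sigma\sqrt{v_t}\le v_t+\kappa$. ∎

### 4.2 From Volatility to Loss

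**Lemma 4.** *Let $\pi$ be the policy induced by announcements $\ell^t$, and put $\beta_t=|\ell^t-\bar\ell^t|_t$. For every policy $\pi'$,*

$$\mathbb E\big[L_1(\pi',\lambda)-L_1(\pi,\lambda)\big]\le CN\,\mathbb E\sum_t\gamma^{t-1}(v_t^2+\kappa^2+\beta_t^2).$$

*Proof.* Primes refer to $\pi'$. Let $d_t=\|y'_t-\max(x'_t,S_t(\bar\ell^t))\|_2$, with the maximum taken coordinatewise. Lemma 1(a) gives $\mathrm{Gap}'_t\ge cd_t^2$ and $\mathrm{Gap}_t\le CN\beta_t^2$. Since maxima and positive parts are 1-Lipschitz, it also gives

$$\|y'_t-y_t\|_2\le\sum_{s\le t}\big(d_s+C\sqrt N\beta_s\big).$$

Both policies have the same $\Psi_1$. By (3) and Lemma 3(b), for any $\varepsilon>0$ the left side of the claim is at most

$$\mathbb E\sum_t\gamma^{t-1}\Big[\varepsilon\|y'_t-y_t\|_2^2+\frac{CN}{\varepsilon}(v_t+\kappa)^2-cd_t^2+CN\beta_t^2\Big].$$

By (1), the first terms sum to at most $C\varepsilon\sum_t\gamma^{t-1}(d_t^2+N\beta_t^2)$. Choose $\varepsilon$ small enough that $-cd_t^2$ absorbs the $d_t^2$ terms. ∎

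*Proof of the bounds in Theorem 1.* Let $\pi$ be the coordinator's policy and $\lambda$ its realized prices. Then $\mathcal E=\mathbb E\sum_t\gamma^{t-1}\beta_t^2$.

For every $p\in[0,\Lambda]$ we have $(\lambda_s-p)(X_s-K_s)\ge0$. The right side of (4) is therefore nonpositive. Under $\pi$, all levels are at most $1-c_0$ and $\mathrm{Gap}_s\le CN\beta_s^2$. Lemma 3(a) now yields the volatility bound

$$v_t\le\mathbb E_t\sum_{s\ge t}\gamma^{s-t}v_s\le C\kappa+C\,\mathbb E_t\sum_{s\ge t}\gamma^{s-t}\beta_s^2. \tag{6}$$

When $\mathcal E=0$, this is the last assertion of the theorem. In general, square (6) and use Jensen's inequality, (1) and $\beta_s\le C$ to obtain

$$\mathbb E\sum_t\gamma^{t-1}v_t^2\le C(\kappa^2+\mathcal E).$$

Every policy satisfies $J(\pi')\le\mathbb EL_1(\pi',\lambda)$, and $\pi$ satisfies this with equality. Lemma 4 completes the proof. ∎

## 5 Lower Bounds and Baselines

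We give both baselines the true model. *MPC* announces a minimizer of $\sum_iV_t^i(x_t^i,\ell)+\langle\ell,\mathbb E_tK\rangle_t$ over price paths, so it balances expected load against expected capacity. The *hindsight forecaster* uses as its label a price path that reproduces itself as the realized price when products follow it on the realized demands and capacities. It announces the exact conditional mean of that label.

**Theorem 2.** *Let $B=8$ and $\gamma=1/2$. For either rule and every sufficiently small $\sigma$, there are instances satisfying Assumptions 1 and 2, with $N$ depending on $\sigma$, such that:*

*(a) on one, MPC and the hindsight forecaster each lose at least $cN\kappa$;*

*(b) on one, every coordinator loses at least $cN\kappa^2$.*

*Under the closing rule, (a) holds with $N=\lceil\sigma^{-2}\rceil$ independent products and known capacity.*

*Proof.* All demands are uniform on $[0,1]$ and all weights equal one.

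**Closing rule, part (a).** Take $T=1$, $b=h=1$, $\Lambda=4$, $K_1=N/18$ and independent demands. Then $r(y)=y-y^2$, the expected load per product is $y^2/2$, and $S(\ell)=1/(2+\ell)$. MPC announces $1$, and products stock $1/3$.

The hindsight label is $1/\hat y-2$, clipped to $[0,4]$, where $\sum_i(\hat y-D^i)^+=K_1$. By monotonicity and the central limit theorem, $\sqrt N(\hat y-1/3)$ tends to a centered normal law. Hoeffding's inequality makes it uniformly integrable. The mean label is thus $1+o(N^{-1/2})$, and products stock $1/3+o(N^{-1/2})$.

For bounded $\theta$, stocking $1/3+\theta/\sqrt N$ has value

$$Nr(1/3)+\sqrt N\big[\theta/3-4\,\mathbb E(\theta/3+Z)^+\big]+o(\sqrt N),$$

where $Z$ is a nondegenerate centered normal variable. The bracket has derivative $-1/3$ at zero. Both baselines therefore lose $\Omega(\sqrt N)=\Omega(N\sigma)$.

**Closing rule, part (b).** Keep these parameters. Put $a=\sigma^2$, let $\lfloor aN\rfloor$ products share a single demand $D$, and keep the others independent. Assumption 2 holds for large $N$.

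Give the first group level $y$ and the second level $y'$, and define $\theta$ by $a\theta=1/18-(1-a)y'^2/2$. As $N\to\infty$, the value per product converges uniformly to

$$\frac{1-a}{6}+\frac1{18}-\frac32(1-a)\Big(y'-\frac13\Big)^2+a\Big[r(y)-\theta-4\,\mathbb E\big((y-D)^+-\theta\big)^+\Big].$$

The maximum of the bracket over $\theta\in\mathbb R$ is Lipschitz in $y$. At $y=1/3$ it equals $1/72$, attained at $\theta=1/12$. Every announcement gives $y=y'$, so for any coordinator the last two terms total at most $a/72+O(a^2)$. The choice $y=1/6$, $\theta=0$ has $y'=1/3+O(a)$ and gives $a/12-O(a^2)$. For large $N$, the loss is at least $cN\sigma^2$.

**Opening rule.** Take $T=2$, $\Lambda=1/8$, $K_1=N$, independent demands and $h=1-b$. In period 2, $b=1/2$. In period 1, three equal groups have margins $(b_1,b_2,b_3)=(1/4,5/8,7/8)$. The derivative of $Q_1$ for group $j$ is

$$q_j(y,\ell)=b_j-y-\ell_1-\tfrac14\big[(y-\tfrac12+\ell_2)^+\big]^2.$$

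With first-period levels $y=(y_1,y_2,y_3)$ and second-period price $p$, the expected second-period load per product is

$$U(y,p)=\tfrac12-p+\tfrac16\sum_j\big[(y_j-\tfrac12+p)^+\big]^2.$$

It is nondecreasing in $y$ and has slope at most $-1/3$ in $p$. Let $y^0$ be the levels at zero prices and put $k=U(y^0,0)$. Set $K_2=N(k\pm\sigma)$, with a fair sign revealed at the start of period 2.

Follow first-period levels $y$ by optimal second-period decisions. By convex duality and the law of large numbers, the value per product converges uniformly to

$$G(y)=\tfrac13\sum_jr_1^j(y_j)+\gamma\,\mathbb E\min_{p\in[0,\Lambda]}\Big[\tfrac13\sum_j\mathbb E_DV_2((y_j-D)^+,p)+p(k\pm\sigma)\Big].$$

The function $G$ is strongly concave. Let $y^*$ be its maximizer and $p^*$ the unique minimizing price in each scenario. The first-order conditions are $\mathbb E\,q_j(y_j^*,(0,p^*))=0$. They imply

$$y^*\le y^0,\qquad y_1^*=\tfrac14,\qquad y_2^*\in(\tfrac12,\tfrac58],\qquad y_3^*>\tfrac34.$$

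Hence $p^*=0$ when capacity is high. When capacity is low, $p^*=p_-$ is positive, since otherwise $y^*=y^0$ and load would exceed capacity. The slope bound gives $p_-\le3\sigma<\Lambda$, so $U(y^*,p_-)=k-\sigma$.

Put $a_j=(y_j^0-\frac12)^+$, $\alpha=1-\frac13\sum_ja_j>0$ and $\alpha'=\frac13\sum_ja_j^2/(2+a_j)>0$. To first order, a second-period price $p$ lowers $U$ by $\alpha p$. A first-period expectation $\ell_2$ of that price lowers it by a further $\alpha'\ell_2$. Thus $\sigma=(\alpha+\alpha'/2)p_-+O(\sigma^2)$, and

$$\mathbb Ep^*=\frac{\sigma}{2\alpha+\alpha'}+O(\sigma^2),\qquad \mathrm{Var}\,p^*\ge c\sigma^2.$$

For any first-period announcement $\ell$, we have $q_1(y_1^*,\ell)=-\ell_1$ and, for $j=2,3$,

$$q_j(y_j^*,\ell)=-\ell_1-\tfrac14\big[(2y_j^*-1)(\ell_2-\mathbb Ep^*)+\ell_2^2-\mathbb E(p^*)^2\big].$$

Let $\varrho$ be the largest absolute value of these three numbers. Subtracting the last two gives $|\ell_2-\mathbb Ep^*|\le C\varrho$, and substituting back gives $\mathrm{Var}\,p^*\le C\varrho$. Each $q_j$ is Lipschitz in $y$, so some group's level differs from $y_j^*$ by at least $c\varrho$. By strong concavity, the limiting loss per product is at least

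$$c\big(|\ell_2-\mathbb Ep^*|+\mathrm{Var}\,p^*\big)^2.$$

This proves (b). MPC announces $\ell_2=0$. The hindsight label tends to $0$ in the high scenario and to $\sigma/(\alpha+\alpha')+O(\sigma^2)$ in the low one. Its mean therefore tends to $\sigma/(2\alpha+2\alpha')+O(\sigma^2)$. Both announcements differ from $\mathbb Ep^*$ by at least $c\sigma$, which proves (a). ∎

The two separations have different causes. Under the closing rule, the baselines leave no safety margin. Under the opening rule, MPC clears the current market exactly, and its loss comes from a biased forecast of the next price.

## 6 General Product Dynamics

Now consider a unit mass of products with a finite state space, at most $B$ actions and $M\le B$ resources. The state may record product type, stock on hand and orders in transit. This allows lost sales in integer units with random lead times, fixed order costs, and both storage and inbound limits.

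Action $a$ in state $x$ earns $r_t(x,a)\in[-B,B]$ and uses $w_t(x,a)\in[0,B]^M$. The next state has law $P_t(\cdot\mid x,a,\omega_{t+1})$, where $\omega$ is a finite exogenous Markov chain observed by all products. Loads are population averages, and overflow of each resource costs $\Lambda\le B$ per unit.

Rewards also include $\tau>0$ times the entropy of the action distribution, which is equivalent to independent logit noise. Products respond to an announcement with their optimal softmax policy for that deterministic price path. Constants in this section depend on $B,\gamma,\tau$ and $T$.

**Assumption 3.** All positive initial masses and transition probabilities are at least $1/B$. Each transition law is within $\ell_1$ distance $\sigma$ of a deterministic reference law. Each capacity is within $\sigma$ of a deterministic value.

Call a state *reachable* along a world path if some policy gives it positive mass. Call the system *responsive* if, in every period, on every world path and for every $\theta\in\mathbb R^M$, some reachable state $x$ has actions $a,a'$ with

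$$|\theta\cdot(w_t(x,a)-w_t(x,a'))|\ge\|\theta\|_2/B.$$

**Theorem 3.** *In this model, under Assumption 3, martingale coordinators exist and each loses at most $C\sigma^2$. If the system is responsive, each loses at most $C\sigma^4$.*

*Proof.* Existence is in Appendix B. Fix a martingale coordinator with policy $\pi$ and state-action distribution $\mu_t$. Primes refer to a competing policy. Lemma 2 holds with population averages and no covariance term. Here $\mathrm{Gap}_t=0$ and

$$\mathrm{Gap}'_t=\tau\sum_x\mu'_t(x)\,\mathrm{KL}\big(\pi'_t(\cdot\mid x)\,\|\,\pi_t(\cdot\mid x)\big).$$

Softmax probabilities are at least $c$. Hence $\mu_t(x,a)\ge c$ for every reachable $x$ and every action $a$.

Write $V_{t+1}(x,\ell^{t+1})-V_{t+1}(x,\ell^t)=-\langle u(x),\Delta^t\rangle_{t+1}+\mathcal D(x)$. Here $u(x)$ lists the expected loads under the old plan, and $\mathcal D(x)\ge0$ is that plan's suboptimality at the new prices.

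Softmax is Lipschitz, so backward induction shows that $P_tu$ is within $C\sigma$ of its value under the reference laws. The reference value is $\mathcal F_t$-measurable, and $\mathbb E_t\Delta^t=0$. The revision gain of any policy is therefore $\sum\mu'_t(x,a)\rho_t(x,a)$ plus a policy-independent capacity term of size $O(\sigma\sqrt{v_t})$, where

$$\rho_t=d_t+O(\sigma\sqrt{v_t}),\qquad d_t(x,a)=\gamma\,\mathbb E_t(P_t\mathcal D)(x,a)\ge0.$$

Put $\bar d_t=\sum\mu_t(x,a)d_t(x,a)$. Inequality (4) gives

$$\mathbb E_t\sum_{s\ge t}\gamma^{s-t}\big(\bar d_s-C\sigma\sqrt{v_s}\big)\le0. \tag{7}$$

Since $v_s\le C$, we obtain $\bar d_t\le C\sigma$. Thus $|\rho_t|\le C\sigma$ at reachable states.

Suppose the system is responsive. In each period $s>t$ and on each world path, the revision changes some log-odds at a reachable state by at least $c\|\Delta_s^t\|_2-C\sum_{k>s}\|\Delta_k^t\|_2$. Back substitution shows that the largest of these bounds is at least $c|\Delta^t|_{t+1}$.

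The population average of $\mathcal D$ is $\tau$ times the expected discounted sum of KL divergences from the old plan to the new one. All action probabilities and reachable masses are at least $c$, so $\bar d_t\ge cv_t$. Now (7) gives $\bar d_t,v_t\le C\sigma^2$, and hence $|\rho_t|\le C\sigma^2$ at reachable states.

Let $\kappa$ be $\sigma^2$ in the responsive case and $\sigma$ otherwise. Pinsker's inequality gives $\|\mu'_t-\mu_t\|_1\le\sum_{s\le t}\sqrt{2\mathrm{Gap}'_s/\tau}$. By (3),

$$J(\pi')-J(\pi)\le\mathbb E\sum_t\gamma^{t-1}\big[C\kappa\|\mu'_t-\mu_t\|_1-\mathrm{Gap}'_t\big]\le C\kappa^2.\qquad\blacksquare$$

With a lead time, MPC can lose $\Omega(\sigma)$ in this model too. Let each product choose whether to order one unit that occupies space next period, with no reward other than entropy. Let $k$ be the fraction that orders at price $\Lambda/4$, and let next period's capacity be $k\pm\sigma$ with a fair sign. MPC induces load $k$. Lowering it to $k-\sigma$ costs $\gamma\Lambda\sigma/4+O(\sigma^2)$ and saves $\gamma\Lambda\sigma/2$.

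## 7 Conclusion and Discussion

For the base-stock systems studied here, a coordinator that forecasts its own realized prices without bias attains the best worst-case order available to any price coordinator. Its excess square loss bounds the cost of falling short. MPC and hindsight labels do not share this guarantee.

Several questions remain. The finite-$N$ theorem assumes zero lead time, and its constants depend on the discount factor and the overflow penalty. Theorem 3 allows lead times, but it needs a continuum with logit noise, and its constants grow with the horizon. The matching lower bounds use correlated demand or random capacity, so they do not establish tightness for independent products with known capacity. We also do not give an efficient method for computing a single martingale coordinator. Under the opening rule, Appendix C reaches the same order with polynomially many exact regressions by averaging responses to several price paths.

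## Appendix A: Proof of Lemma 1

Let $F$ be the conditional distribution function of $D_t$. Put $\psi=F$ under the closing rule and $\psi=1$ under the opening rule. Differentiating (2), $q_t=\partial_yQ_t$ satisfies

$$q_t(y,\ell)=b-(b+h)F(y)-w\ell_t\psi(y)+\gamma\,\mathbb E_tm_{t+1}(y-D_t,\ell).$$

**(a)** Suppose $m_{t+1}$ is nonpositive, nonincreasing, Lipschitz and zero on $(-\infty,0]$. Then $q_t$ has slope at most $-2/B^2$, with $q_t(0,\ell)\ge1/B$ and $q_t(1,\ell)\le-1/B$. Also $\mathrm{Lip}(q_t)\le C+\gamma\,\mathrm{Lip}(m_{t+1})$.

Thus $Q_t$ is strongly concave, and $m_t=\min(q_t,0)$ has the properties assumed of $m_{t+1}$. By backward induction all Lipschitz constants are at most $C$. The root $S_t(\ell)$ of $q_t$ therefore lies in $[c_0,1-c_0]$.

Let $e_t=q_t(\cdot,\ell')-q_t(\cdot,\ell)$. Since $\min(\cdot,0)$ is nondecreasing and 1-Lipschitz,

$$e_t(y)=-w\Delta_t\psi(y)+\gamma\,\mathbb E_t[\vartheta\,e_{t+1}(y-D_t)] \tag{8}$$

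for some $\vartheta\in[0,1]$, with the integrand equal to zero when $D_t\ge y$. Hence

$$|e_t|\le A_t:=B\sum_{s\ge t}\gamma^{s-t}|\Delta_s|\le C|\Delta|_t.$$

With the slope bound, this shows that the root moves by at most $C|\Delta|_t$. Strong concavity gives the lower bound on the gap. For the upper bound, if the two levels differ then both lie between $S_t(\ell)$ and $S_t(\ell')$, where $|q_t(\cdot,\ell)|\le C|\Delta|_t$.

**(b)** Define $\dot e_t$ by (8) with $\vartheta$ replaced by $\mathbf 1\{y-D_t>S_{t+1}(\ell)\}$. By induction, $\dot e_t(y)=\langle\tilde g_t(y,\ell),\Delta\rangle_t$ for a vector with entries in $[-B,0]$.

The two multipliers can differ only if $|q_{t+1}(y-D_t,\ell)|\le A_{t+1}$. This forces $|y-D_t-S_{t+1}(\ell)|\le CA_{t+1}$, an event of probability at most $CA_{t+1}$ by Assumption 1. Taking suprema over levels and features,

$$\|e_t-\dot e_t\|_\infty\le\gamma\|e_{t+1}-\dot e_{t+1}\|_\infty+C\gamma A_{t+1}^2.$$

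Iterating and using (1) gives $\|e_t-\dot e_t\|_\infty\le C|\Delta|_t^2$.

Similarly, $m_t(x,\ell')-m_t(x,\ell)$ equals $\mathbf 1\{x>S_t(\ell)\}e_t(x)$ unless $|x-S_t(\ell)|\le CA_t$. In that case the two differ by at most $A_t$. Take $g_t=\mathbf 1\{x>S_t(\ell)\}\tilde g_t$.

**(c)** Follow the base-stock policy for $\ell$, and let $u_t(x,\ell)$ list its expected loads. At prices $\ell'$ its value is $V_t(x,\ell)-\langle u_t,\Delta\rangle_t$. This falls short of $V_t(x,\ell')$ by the expected discounted sum of its gaps at prices $\ell'$, which is nonnegative.

If $x=0$, its levels never exceed $1-c_0$, so each period starts empty with probability at least $c$. By (a), the shortfall is at least $c\sum_{s\ge t}\gamma^{s-t}d_s^2$, where $d_s$ is the minimum over features of $|S_s(\ell')-S_s(\ell)|$.

It remains to bound $\Delta$ by $d$. Let $I_s$ be the smallest closed interval containing zero and all values of $e_s$, over levels and features. Since $F\le\psi$, equation (8) shows that for $y>0$,

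$$e_s(y)/\psi(y)\in-w\Delta_s+\gamma I_{s+1}.$$

At the minimizing feature and $y=S_s(\ell)$, we have $|e_s(y)|=|q_s(y,\ell')|\le Cd_s$ and $\psi(y)\ge c$. The interval on the right therefore comes within $Cd_s$ of zero. It also contains $-w\Delta_s$. As $\psi\le1$,

$$\max\big(|I_s|,\,w|\Delta_s|\big)\le\gamma|I_{s+1}|+Cd_s,$$

where $|I|$ denotes length. Hence $|\Delta_s|\le C\sum_{k\ge s}\gamma^{k-s}d_k$, and (1) gives $|\Delta|_t^2\le C\sum_{s\ge t}\gamma^{s-t}d_s^2$. ∎

## Appendix B: Existence of a Martingale Coordinator

We use backward induction with public randomization, as in Harris et al. (1995). We construct nonempty sets $\Gamma_t(\omega,x)$ of announcements, with closed graph in the inventory vector $x$. Let $\Gamma_{T+1}$ contain only the empty path.

Given $\Gamma_{t+1}$, let $M_t(\omega,y)$ be the set of paths $p$ such that

$$\theta\cdot p\le\mathbb E\Big[\max_{g\in\Gamma_{t+1}(\omega_{t+1},(y-D_t)^+)}\theta\cdot g\ \Big|\ \omega_t=\omega\Big]\quad\text{for all }\theta.$$

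This set is convex and lies in the price box. It contains the mean of any measurable selection from $\Gamma_{t+1}$, and Fatou's lemma shows that its graph is closed.

Let $\Gamma_t(\omega,x)$ consist of the paths $\ell$ for which the levels $y=\max(x,S_t(\ell))$ satisfy

$$(\ell_s)_{s>t}\in M_t(\omega,y),\qquad \Lambda\,\mathbb P_t(X_t(y)>K_t)\le\ell_t\le\Lambda\,\mathbb P_t(X_t(y)\ge K_t).$$

The two probabilities are lower and upper semicontinuous in $y$, respectively, and $y$ is continuous in $(x,\ell)$. So $\Gamma_t$ has closed graph, and it is nonempty by Kakutani's theorem.

Now move forward from any $\ell^1\in\Gamma_1$. Given $\ell^t\in\Gamma_t$, choose the value of $\lambda_t$ at ties so that $\mathbb E_t\lambda_t=\ell_t^t$.

Consider the conditional means $\mathbb E_tg$, where $g$ is a selection from the convex hull of $\Gamma_{t+1}(\omega_{t+1},x_{t+1})$ that is measurable before the new seed is drawn. They form a convex, weakly compact subset of $L^2(\mathcal F_t)$. This set contains $(\ell_s^t)_{s>t}$. Otherwise a separating $\mathcal F_t$-measurable vector $\theta$, together with a measurable maximizer of $\theta\cdot g$, would contradict the definition of $M_t$.

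Take $g$ with this conditional mean. By the measurable form of Carathéodory's theorem, the new seed can be used to draw $\ell^{t+1}\in\Gamma_{t+1}$ with mean $g$. The tower property then gives $\ell_s^t=\mathbb E_t\lambda_s$ for all $s\ge t$.

In Section 6, replace $x$ by the population's state distribution and $y$ by its state-action distribution, and impose the price condition on each resource. The dynamics are continuous, so the same proof applies. ∎

## Appendix C: Learning Prices by Regression

Assume the opening rule. Set $\lambda^1=0$ and $\eta=R^{-1/2}$. In each round $n=1,\dots,R$:

1. Compute the regressions $\mathbb E_t\lambda_s^n$ and announce them in simulation. Call the resulting policy $\pi^n$.
2. On each sample path, set $\lambda_t^{n+1}=\lambda_t^n+\eta(X_t^n-K_t)/N$, clipped to $[0,\Lambda]$.

Let $\bar\pi$ use the average of the $R$ simulated levels. It is feasible because $(y-D)^+$ is convex in $y$.

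**Proposition 4.** *Under Assumptions 1 and 2, the opening rule and exact regressions,*

$$J^*-J(\bar\pi)\le CN(\sigma^4+R^{-1/2}).$$

*Proof.* Put $W_t^n=\mathbb E_t|\lambda^n-\mathbb E_t\lambda^n|_t^2$. This choice of potential is in the spirit of proximal regret (Cai et al., 2025). Orthogonality of martingale increments gives $W_t^n=\mathbb E_t\sum_{s\ge t}\gamma^{s+1-t}v_s^n$. Since $\pi^n$ has zero gaps, (4) and Lemma 3(a) give

$$N^{-1}\mathbb E_t\langle\lambda^n-\mathbb E_t\lambda^n,X^n-K\rangle_t\le-cW_t^n+C\sigma^2.$$

We may take $c\le1/2$. Clipping does not increase the distance to $\mathbb E_t\lambda^n$, so

$$W_t^{n+1}\le\mathbb E_t|\lambda^{n+1}-\mathbb E_t\lambda^n|_t^2\le(1-2c\eta)W_t^n+C\eta(\sigma^2+\eta).$$

As $W_t^1=0$, we have $v_t^n\le C(\sigma^2+\eta)$ in every round. Lemma 4 yields

$$\mathbb EL_1(\pi^n,\lambda^n)\ge J^*-CN(\sigma^4+\eta^2).$$

For any $p\in[0,\Lambda]$, telescoping $(\lambda_t^n-p)^2$ as in Zinkevich (2003) gives

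$$\frac1R\sum_n(p-\lambda_t^n)(X_t^n-K_t)\le CNR^{-1/2}$$

on every path. Choose $p=\Lambda$ when the average load exceeds $K_t$, and $p=0$ otherwise. Loads are linear and rewards are concave, so

$$J(\bar\pi)\ge\frac1R\sum_n\mathbb EL_1(\pi^n,\lambda^n)-CNR^{-1/2}\ge J^*-CN(\sigma^4+R^{-1/2}).\qquad\blacksquare$$
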